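# Shaved Scans: The Optimal Kernel for Cluster Edges

Claude

*Autonomous unpublished manuscript*

We find the kernel and window that lose the least at the step edge of a cluster when a scan is shaved to remove smoothing bias. In Gaussian noise, the best single kernel in the plane is flat-topped. In three dimensions, hollow shells of every radius are optimal, and above three they are optimal in the limit of large radius. In dimension at least three, we also find the exact asymptotic depth at which a fixed number of kernels can recover a point of a cluster, both in Gaussian noise and, for small windows, with Poisson data.

## 1 Introduction

Once a cluster has been detected, one usually wants to know how far it extends. A health authority needs the limits of an outbreak, and an astronomer needs the outline of a group of galaxies. A scan statistic overstates this extent, since a window centered outside a cluster can be significant merely by overlapping it.

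Perone Pacifico, Genovese, Verdinelli and Wasserman (2004), henceforth PGVW, remove this bias by *shaving*: they retain a point only if every window containing it is significant. They combine the shaved regions from $m$ bandwidths into a set that controls familywise error, and then augment this set to obtain false discovery control. Shaving costs a layer along the inside of each edge. PGVW vary the bandwidth but take the kernel as given. We ask which kernel, on a window of which shape, makes the lost layer thinnest.

Optimal kernels are known for other purposes. See Epanechnikov (1969) for density estimation, Dümbgen and Spokoiny (2001) for multiscale testing, and Canny (1986) for edge detection. Arias-Castro, Donoho and Huo (2005) and Walther (2010) prove that scans are optimal for detecting a cluster. Arias-Castro and Donoho (2009) give rates for moving averages near an edge, Walther (1997) estimates level sets with Minkowski operations, and Qiao and Polonik (2019) give confidence regions for level sets of smooth densities. None of these determines the best kernel for shaving, and we know of no earlier bound, sharp or not, that covers all kernels and windows in this problem.

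Specifically, we prove a sharp inequality for the mass that a kernel can place near the edge of its window. It contains the Blaschke–Santaló inequality for symmetric bodies, and its proof builds on the Fourier proof of that result by Bianchi and Kelly (2015). For a ball-shaped cluster of height $\theta$ in Gaussian noise of level $\varepsilon$, we deduce that no scan with a fixed number $m$ of kernels and single-step familywise thresholds can reliably recover every point at depths smaller than

$$\left(\frac{4\varepsilon^2\log(1/\varepsilon)}{m\,\kappa_d\,\theta^2}\right)^{1/d}.$$

Here $\kappa_2\approx0.926$, $\kappa_3=\pi/3$, $\kappa_4=16/9$, and $\kappa_d$ is explicit in every dimension $d\ge2$. The bound is asymptotically attained when $m=1$ or $d\ge3$. For $d\ge3$, the same constant is exact for Poisson data of intensity of order $n$, among windows of diameter at most $n^{-1/d+o(1)}$. In the remaining planar cases, our upper and lower bounds differ by a factor of less than $1.21$.

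## 2 The Shaved Scan

Let $d\ge2$ and $S=[0,1]^d$. We write $\lambda$ for Lebesgue measure, $\omega_d$ for the volume of the unit ball, $\sigma$ for the uniform probability on the unit sphere, and $\|\cdot\|$ for the $L^2$ norm. We observe

$$dY(x)=g(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbb R^d, \tag{1}$$

where $W$ is white noise and $g\ge0$ is bounded. With $\varepsilon^2=\nu_0/n$, this is the Gaussian approximation, with null variance, to a point process of intensity $n(\nu_0+g)$. Let $S_1=\{g>0\}$ and $S_0=S\setminus S_1$.

A *kernel* is a function $K\ge0$ with $0<\|K\|<\infty$, together with a compact *window* $C$ outside which $K$ vanishes. The bandwidth is absorbed into $K$, and the normalization of $K$ is irrelevant. The test statistic, the rejection region and its shaved version are

$$Z(s)=\frac1{\varepsilon\|K\|}\int K(x-s)\,dY(x),\qquad R=\{s:Z(s)>z\},\qquad \mathrm{sh}(R)=\{x\in S:\ x-C\subset R\}.$$

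We use separable versions of all Gaussian fields. A *level $\alpha$ scan* consists of kernels $(K_j,C_j)$ and nonrandom thresholds $z_j$, $j=1,\dots,m$, such that

$$\mathbb P_0\Big(\sup_{s\in S-C_j}Z_j(s)>z_j\Big)\le\frac\alpha m, \tag{2}$$

where $\mathbb P_0$ refers to $g=0$. It reports $B=\bigcup_j\mathrm{sh}(R_j)$.

The separation condition of PGVW says that, for each $j$, every point of $S_0$ lies in a translate of $C_j$ that misses $S_1$. The statistic of such a window is pure noise, so $\mathbb P(B\cap S_0\ne\emptyset)\le\alpha$.

To see what shaving costs, let $g=\theta$ on the half-space $\{x\cdot u\ge0\}$ and $g=0$ elsewhere. Take a point at depth $\delta$ in the half-space. Among the windows containing it, the outermost has the smallest mean, namely $\theta M_K(u,\delta)/(\varepsilon\|K\|)$, where

$$M_K(u,\delta)=\int_{\{x\cdot u\ \ge\ h_C(u)-\delta\}}K(x)\,dx,\qquad h_C(u)=\max_{x\in C}x\cdot u. \tag{3}$$

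Thus $M_K(u,\delta)$ is the mass of a *cap* of the window. With $\tau=\varepsilon z/\theta>0$, the smallest mean reaches the threshold at the *shaving depth*

$$\delta_K(u)=\inf\{\delta>0:\ M_K(u,\delta)\ge\tau\|K\|\}. \tag{4}$$

We minimize this depth for fixed $\tau$ in Sections 3 and 4. In Section 5 we account for the noise and for the dependence of the threshold on the kernel.

**Remark 1.** PGVW also consider a data-dependent stepdown threshold, whereas (2) is the single-step version. We study $B$ before augmentation because the points added by augmentation need not be supported by any evidence. □

## 3 The Optimal Kernel

For $h,\delta>0$, define a kernel on the ball of radius $h$ by

$$P_{h,\delta}(x)=\sigma\{u:\ x\cdot u\ge h-\delta\},\qquad |x|\le h, \tag{5}$$

and let $V(h,\delta)=\|P_{h,\delta}\|^2$. This kernel weights each point by the fraction of caps that contain it. When $h>\delta$ it vanishes for $|x|<h-\delta$, and we call it a *shell*. Its cap mass does not depend on $u$, so averaging over $u$ gives

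$$M_{P_{h,\delta}}(u,\delta)=V(h,\delta). \tag{6}$$

The next theorem compares every kernel with this family. The proof is in Section 7.

**Theorem 1** *Let $(K,C)$ be a kernel and let $w(u)=\{h_C(u)+h_C(-u)\}/2$. For every positive measurable function $\delta(u)$ with $\delta(-u)=\delta(u)$,*

$$\int\frac{M_K(u,\delta(u))^2}{V(w(u),\delta(u))}\,d\sigma(u)\le\|K\|^2. \tag{7}$$

*Equality holds when $\delta$ is constant and $K=P_{h,\delta}$ on the ball of radius $h$.*

**Remark 2.** Let $C$ be a convex body symmetric about the origin, let $K=1_C$, and let $\delta$ exceed the diameter of $C$. Then $M_K=\lambda(C)$ and $V=\omega_dh_C(u)^d$. The polar body has volume $\lambda(C^\circ)=\omega_d\int h_C^{-d}d\sigma$, so (7) becomes the Blaschke–Santaló inequality $\lambda(C)\lambda(C^\circ)\le\omega_d^2$. □

Define

$$\kappa_d=\sup_{h>0}V(h,1),\qquad \kappa_d^\infty=\frac{2^{d-1}\omega_{d-1}^2}{d^2\,\omega_d}.$$

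Since $V(h,\delta)=\delta^dV(h/\delta,1)$, Theorem 1 implies that

$$\int\frac{M_K(u,\delta(u))^2}{\delta(u)^d}\,d\sigma(u)\le\kappa_d\|K\|^2, \tag{8}$$

and that $\kappa_d$ is the best constant. It remains to choose the radius, and here the dimension matters.

**Theorem 2** *As $h\to\infty$, $V(h,1)\to\kappa_d^\infty$. Moreover:*

*(a) If $d=2$, then $V(h,1)$ increases up to $h_*=1/(1+\zeta_*)\approx0.672$ and then decreases to $2/\pi$. Here $\zeta_*\approx0.4886$ is the unique root in $(0,1)$ of*

$$\arccos^2(-\zeta)-2\sqrt{1-\zeta^2}\,\arccos(-\zeta)+2\zeta\log\zeta=0, \tag{9}$$

*and $\kappa_2=\arccos^2(-\zeta_*)/\{\pi(1+\zeta_*)\}\approx0.926$.*

*(b) If $d=3$, then $V(h,1)=\kappa_3=\kappa_3^\infty=\pi/3$ for every $h\ge1$.*

*(c) If $d\ge4$, then $V(h,1)$ is strictly increasing, and $\kappa_d=\kappa_d^\infty$.*

**Proof:** Let $F$ be the distribution function of $u_1$ under $\sigma$. Its density is $F'(s)=c_d(1-s^2)^{(d-3)/2}$, where $c_d=(d-1)\omega_{d-1}/(d\omega_d)$. The function $V(h,1)$ is continuous, and for $h\le1/2$ it equals $\omega_dh^d$.

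Suppose $h\ge1$. Write $|x|=h-1+y$ and substitute $s=1-t/|x|$ in the integral of $F'$ that gives (5). Then

$$V(h,1)=d\omega_dc_d^2\int_0^1\left[\int_0^y\Big\{t\Big(2-\frac t{h-1+y}\Big)\Big\}^{(d-3)/2}dt\right]^2dy.$$

This is strictly decreasing in $h$ if $d=2$, constant if $d=3$, and strictly increasing if $d\ge4$. Its limit is $\kappa_d^\infty$.

Now suppose $1/2<h<1$, and put $\zeta=(1-h)/h$. Then $P_{h,1}(x)=F((1-h)/|x|)$. Define

$$J(\zeta)=\zeta^{d-1}\int_\zeta^12F(s)F'(s)\,s^{-d}\,ds.$$

The substitution $s=(1-h)/|x|$ and an integration by parts give

$$V(h,1)=\omega_dh^d\{F(\zeta)^2+\zeta J(\zeta)\},\qquad \frac{\partial V}{\partial h}=d\omega_dh^{d-1}\{F(\zeta)^2-J(\zeta)\}. \tag{10}$$

If $d\ge3$, then $F$ is concave on $[0,1]$ and $2c_d/(d-1)=\int|u_1|\,d\sigma\le1/2$. Bound $F'(s)$ by $F'(\zeta)$, bound $F$ by its tangent at $\zeta$, and extend the integral to infinity. Since $\zeta F'(\zeta)\le F(\zeta)-1/2$,

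$$J(\zeta)\le\frac{2F'(\zeta)}{d-1}\Big\{F(\zeta)+\frac{\zeta F'(\zeta)}{d-2}\Big\}\le F(\zeta)-\frac14<F(\zeta)^2.$$

So $V$ is strictly increasing on this range, which proves (b) and (c).

If $d=2$, then $F(\zeta)=\arccos(-\zeta)/\pi$, and $\pi^2(F^2-J)$ is the left side of (9). It is negative near $0$ and positive near $1$. The derivative of $(F^2-J)/\zeta$ is $F\{2(1+\zeta)F'-F\}/\zeta^2$, which is positive because $F'\ge1/\pi$ and $F\le(1+\zeta)/2$. Hence there is exactly one sign change. Setting $J=F^2$ in (10) gives $\kappa_2$. ■

## 4 Combining Kernels

For $m$ kernels and a common $\tau$, the depth of the combined region is $\delta(u)=\min_j\delta_{K_j}(u)$. For radial kernels on balls, this is simply the depth of the best one. To gain from $m$, different kernels must handle different directions.

Split the sphere into closed sets $U_1,\dots,U_m$ of measure $1/m$, by dividing the polar angle of $(u_1,u_2)$, taken modulo $\pi$, into equal intervals. For $N\ge1$, let $U_j^+$ be the set of directions within angle $\arccos(1-1/N)$ of $U_j$. Define the *sector kernels*

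$$K_j(x)=P_{N\delta,\delta}(x)\,1\{x/|x|\in U_j^+\}, \tag{11}$$

each with the ball of radius $N\delta$ as its window. When $m=1$, we take $K_1=P_{N\delta,\delta}$ and allow any $N>0$.

**Lemma 1** *If $u\in U_j$, then $M_{K_j}(u,\delta)=V(N\delta,\delta)$. As $N\to\infty$, we have $m\|K_j\|^2/V(N\delta,\delta)\to1$ and $\sup K_j\to0$.*

**Proof:** The cap in direction $u$ lies within angle $\arccos(1-1/N)$ of $u$, so (6) applies. Also $\|K_j\|^2=\sigma(U_j^+)V(N\delta,\delta)$ and $\sup K_j=\sigma\{u_1\ge1-1/N\}$. ■

**Theorem 3** *Let $\delta_*=\{\tau^2/(m\kappa_d)\}^{1/d}$.*

*(a) Any $m$ kernels satisfy $\sup_u\delta(u)\ge\delta_*$. If the kernels and windows are symmetric about the origin, then also $\int\delta(u)\,d\sigma\ge\delta_*$.*

*(b) If $m=1$ or $d\ge3$, both bounds are sharp. For $m=1$, the first is attained exactly when $d\le3$.*

*(c) If $d=2$ and $m\ge2$, there are symmetric kernels with $\sup_u\delta(u)<1.21\,\delta_*$.*

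**Proof:** If $\delta(u)\le\delta_0$ for all $u$, then $\sum_jM_{K_j}(u,\delta_0)^2/\|K_j\|^2\ge\tau^2$ for all $u$. Integrating and using (8) gives $\tau^2\le m\kappa_d\delta_0^d$.

In the symmetric case $\delta(u)$ is even, and we may assume that it is finite almost everywhere. Then (8) gives $\tau^2\int\delta(u)^{-d}d\sigma\le m\kappa_d$, and Jensen's inequality completes (a).

For $m=1$, (6) shows that $P_{N\delta,\delta}$ has depth at most $\delta$ when $\delta^dV(N,1)=\tau^2$. Sharpness and attainment follow from Theorem 2. If $d\ge4$, then $V(w,\delta)<\kappa_d\delta^d$ for every $w$, so (7) rules out attainment.

For general $m$, Lemma 1 gives depths arbitrarily close to $\{\tau^2/(m\kappa_d^\infty)\}^{1/d}$. This equals $\delta_*$ if $d\ge3$, and $(\kappa_2/\kappa_2^\infty)^{1/2}<1.21$. ■

**Remark 3.** PGVW observe that large bandwidths lose power through shaving. For a fixed bounded kernel shape on a ball of radius $h$, a cap has volume $O(h^{(d-1)/2}\delta^{(d+1)/2})$, so the depth is indeed at least of order $(h\tau^2)^{1/(d+1)}$. For shells of suitable thickness, the depth stays of order $\tau^{2/d}$ however large $h$ is. The growing loss at a flat edge therefore comes from holding the shape fixed. □

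## 5 Power Near an Edge

A smooth kernel may satisfy (2) with a lower threshold than a rough one, so Theorem 3 does not by itself settle the testing problem. We now show that a lower threshold gains nothing to first order.

Fix $m\ge1$, $\alpha\in(0,1/2)$, $\theta>0$ and $\eta\in(0,1)$. Let $D\subset S$ be a closed ball of fixed radius $\rho$, and let $D_\delta$ be the concentric ball of radius $\rho-\delta$. Define

$$\delta_\varepsilon(\kappa)=\left(\frac{4\varepsilon^2\log(1/\varepsilon)}{m\kappa\theta^2}\right)^{1/d}.$$

**Theorem 4** *Consider model (1) as $\varepsilon\to0$.*

*(a) Let $g=\theta1_D$. For any level $\alpha$ scans with $m$ kernels, which may depend on $\varepsilon$, $\theta$ and $D$,*

$$\limsup_{\varepsilon\to0}\ \inf\big\{\mathbb P(x\in B):\ x\in D_{(1-\eta)\delta_\varepsilon(\kappa_d)}\big\}\le\alpha.$$

*(b) Let $\kappa=\kappa_d$ if $m=1$ or $d\ge3$, and let $\kappa=\kappa_2^\infty$ otherwise. There are level $\alpha$ scans with kernels (11), not depending on $D$, such that $\mathbb P(x\in B)\to1$ uniformly over $g\ge\theta1_D$ and $x\in D_{(1+\eta)\delta_\varepsilon(\kappa)}$.*

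Next let $\{X_i\}$ be a Poisson process on $\mathbb R^d$ with intensity $n(\nu_0+g)$, where $\nu_0>0$ is known. Replace $Z_j$ by $T_j(s)=\sum_iK_j(X_i-s)$, with thresholds $t_j$ satisfying the analogue of (2). Define

$$\delta_n(\kappa)=\left(\frac{2\nu_0\log n}{n\,m\kappa\theta^2}\right)^{1/d}.$$

Windows of this size hold $O(\log n)$ points, too few to justify a Gaussian approximation at the threshold. Nevertheless, for $d\ge3$ the constant is unchanged.

**Theorem 5** *Consider the Poisson model as $n\to\infty$.*

*(a) Let $g=\theta1_D$. For any level $\alpha$ scans with $m$ kernels whose windows have diameter at most $n^{-1/d+o(1)}$,*

$$\inf\big\{\mathbb P(x\in B):\ x\in D_{(1-\eta)\delta_n(\kappa_d)}\big\}\to0.$$

*(b) There are scans with kernels (11), not depending on $D$ and of level $\alpha$ for large $n$, such that $\mathbb P(x\in B)\to1$ uniformly over $g\ge\theta1_D$ and $x\in D_{(1+\eta)\delta_n(\kappa_d^\infty)}$.*

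The proofs are in Section 7.

**Remark 4.** In part (b) of both theorems, $N$ is fixed and the windows shrink at the same rate as the depth. The separation condition therefore holds eventually if each point of $S_0$ lies in a ball of fixed radius that misses $S_1$. The conclusions apply to every ball contained in a cluster of height at least $\theta$. They concern each point separately, and we do not claim that all the points are recovered simultaneously. □

## 6 Examples in Two and Three Dimensions

Define the efficiency of a radial kernel at depth $\delta$ as $M_K(u,\delta)^2/(\kappa_d\delta^d\|K\|^2)$. At a common threshold, this is the fraction of its sample size that the optimal kernel needs to reach the same depth.

In the plane, the optimal kernel has radius $h\approx0.672\,\delta$ and is given by

$$K(x)=\begin{cases}1&|x|\le\zeta_*h\\[2pt] \dfrac12+\dfrac1\pi\arcsin\dfrac{\zeta_*h}{|x|}&\zeta_*h<|x|\le h.\end{cases}$$

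It falls only to about $0.66$ at the rim. At their best bandwidths, the uniform and Epanechnikov kernels have efficiencies of about $0.98$ and $0.86$. So the classical circular scan is nearly optimal among single kernels in Gaussian noise.

In three dimensions, the kernel $(|x|-h+\delta)_+/|x|$ on the ball of radius $h$ is optimal for every $h\ge\delta$. At $h=\delta$ it is the uniform kernel. With $a=\delta/h\le2$, direct integration gives the following efficiencies.

| Kernel | Efficiency | $h=\delta$ | $h=2\delta$ | $h=10\delta$ |
|---|---|---|---|---|
| Shell | $1$ for $a\le1$ | 1 | 1 | 1 |
| Uniform | $\frac94a(1-a/3)^2$ | 1 | 0.78 | 0.21 |
| Epanechnikov | $\frac{315}{128}a^3(\frac43-a+\frac15a^2)^2$ | 0.70 | 0.24 | 0.004 |

## 7 Theoretical Background

We write $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$, and $c$ denotes a positive constant that may change from line to line. Define the measure $d\mu(t)=\frac12(2\pi)^{-d}\,d\omega_d\,|t|^{d-1}dt$ on $\mathbb R$. By Plancherel's theorem in polar coordinates,

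$$\|K\|^2=\iint|\hat K(tu)|^2\,d\mu(t)\,d\sigma(u). \tag{12}$$

### 7.1 Proof of Theorem 1

We treat each line through the origin in (12) separately. Extending a Fourier transform radially from one line is the device of Bianchi and Kelly (2015); see also Holt and Vaaler (1996). They apply it to the total mass. We need the mass of a cap, and we also need the odd part of the transform.

We use the Paley–Wiener–Schwartz theorem (Hörmander 1990, Theorem 7.3.1). It states that an entire function on $\mathbb C^d$ bounded by $c(1+|\xi|)^ke^{h|\mathrm{Im}\,\xi|}$ is the Fourier transform of a distribution supported in the ball of radius $h$.

**Lemma 2** *For $h,\delta>0$ there are real functions $q_0,q_1$ such that*

$$\int q_i^2\,d\mu\le V(h,\delta),\qquad q_i(t)^2|t|^{d-1}\le c\,\delta^{d+1}, \tag{13}$$

*with $c$ depending only on $d$, and such that the following holds. Let $f$ be real, integrable and supported in $[-h,h]$, with $\hat f=a-ib\in L^2(\mu)$ and $a,b$ real. Then*

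$$\int_{\{\pm p\ \ge\ h-\delta\}}f(p)\,dp=\int aq_0\,d\mu\pm\int bq_1\,d\mu. \tag{14}$$

**Proof:** For $0\le r\le h$, let

$$p_0(r)=\sigma\{ru_1\ge h-\delta\},\qquad p_1(r)=\int u_1\,1\{ru_1\ge h-\delta\}\,d\sigma,$$

so that $|p_1|\le p_0$. On the ball of radius $h$, put

$$P(x)=p_0(|x|),\qquad Q(x)=\int u_1\,1\{x\cdot u\ge h-\delta\}\,d\sigma=p_1(|x|)\frac{x_1}{|x|},$$

and let both vanish elsewhere. Then $\hat P(\xi)=q_0(|\xi|)$ and $\hat Q(\xi)=-i\,q_1(|\xi|)\,\xi_1/|\xi|$, where

$$q_0(t)=d\omega_d\int_0^hp_0(r)r^{d-1}\int\cos(tru_1)\,d\sigma\,dr,\qquad q_1(t)=d\omega_d\int_0^hp_1(r)r^{d-1}\int u_1\sin(tru_1)\,d\sigma\,dr.$$

Plancherel's theorem gives $\int q_i^2d\mu=d\omega_d\int p_i^2r^{d-1}dr\le V(h,\delta)$.

The two spherical integrals are at most $c|tr|^{-(d-1)/2}$ in absolute value, by the standard decay of Bessel functions. Also, $p_i$ is supported on an interval of length at most $\delta$. By Cauchy–Schwarz, $q_i(t)^2|t|^{d-1}\le c\,\delta V(h,\delta)\le c\,\delta^{d+1}$. This proves (13).

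For $\xi\in\mathbb C^d$, write $\xi\cdot\xi=\sum\xi_k^2$ and consider

$$\int f(p)\cos\big(p\sqrt{\xi\cdot\xi}\big)\,dp\qquad\text{and}\qquad-i\xi_1\int f(p)\frac{\sin(p\sqrt{\xi\cdot\xi})}{\sqrt{\xi\cdot\xi}}\,dp.$$

Both functions are entire. They satisfy the Paley–Wiener–Schwartz bound because

$$2\big(\mathrm{Im}\sqrt{\xi\cdot\xi}\big)^2=|\xi\cdot\xi|-\mathrm{Re}(\xi\cdot\xi)\le2|\mathrm{Im}\,\xi|^2.$$

On $\mathbb R^d$ they equal $a(|\xi|)$ and $-i\,b(|\xi|)\,\xi_1/|\xi|$, which are square integrable. They are therefore the transforms of $L^2$ functions $L_0$ and $L_1$ supported in the ball of radius $h$.

For every unit vector $u$, we have $\hat L_0(tu)=a(t)$ and $\hat L_1(tu)=-iu_1b(t)$. So the marginals of $L_0$ and $L_1$ in direction $u$ are $f_e$ and $u_1f_o$, where $f_e$ and $f_o$ are the even and odd parts of $f$. Hence

$$\int_{h-\delta}^\infty f_e=\int_{\{x\cdot u\ge h-\delta\}}L_0,\qquad u_1\int_{h-\delta}^\infty f_o=\int_{\{x\cdot u\ge h-\delta\}}L_1.$$

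Average the first identity over $u$. Multiply the second by $u_1$ and average, using $\int u_1^2d\sigma=1/d$. By Plancherel's theorem,

$$\int_{h-\delta}^\infty f_e=\int L_0P=\int aq_0\,d\mu,\qquad\int_{h-\delta}^\infty f_o=d\int L_1Q=\int bq_1\,d\mu.$$

Adding and subtracting gives (14). ■

**Proof of Theorem 1:** Fix $u$, and let $f$ be the marginal of $K$ in direction $u$, translated so that $[-h_C(-u),h_C(u)]$ becomes $[-w(u),w(u)]$. Then $a(t)^2+b(t)^2=|\hat K(tu)|^2$, which is $\mu$-integrable for almost every $u$ by (12). Lemma 2, with $h=w(u)$ and $\delta=\delta(u)$, gives

$$\frac{M_K(u,\delta)^2+M_K(-u,\delta)^2}2=\Big(\int aq_0\,d\mu\Big)^2+\Big(\int bq_1\,d\mu\Big)^2\le V(w(u),\delta)\int|\hat K(tu)|^2d\mu(t). \tag{15}$$

Divide by $V$ and integrate over $u$, using (12) and the evenness of $w$ and $\delta$. The equality statement follows from (6). ■

### 7.2 Proof of Theorem 4

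For part (a), we split each kernel into two pieces. The piece with a diffuse spectrum forces a high threshold. The other piece contributes almost nothing to most caps.

Let $\ell=\{4\log(1/\varepsilon)\}^{1/2}$ and $\delta=(1-\eta)\delta_\varepsilon(\kappa_d)$. For a kernel with $\|K\|=1$, define

$$E=\{\xi:\ |\hat K(\xi)|^2>\ell^{4d+1}\delta^d\}.$$

Let $K^\flat$ have Fourier transform $\hat K1_{E^c}$, and let $v=\|K^\flat\|$. Let $z_0>0$ be the upper $\alpha/m$ standard Normal quantile. In the next two lemmas, the $o(1)$ terms are uniform over kernels.

**Lemma 3** *A threshold satisfying (2) obeys $z\ge z_0+(1-o(1))v\ell-o(1)$.*

**Proof:** Considering a single window shows that $z\ge z_0$. This suffices if $v<\ell^{-2}$, so assume $v\ge\ell^{-2}$.

Under $\mathbb P_0$, write $Z=Z^\flat+Z^\sharp$, where the two fields come from $K^\flat$ and $K-K^\flat$. They are independent because their spectra are disjoint. The covariance function $r$ of $Z^\flat$ satisfies

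$$\int r^2=(2\pi)^{-d}\int_{E^c}|\hat K|^4\le\ell^{4d+1}\delta^dv^2.$$

Hence $A=\{s:|r(s)|>v^2/\ell\}$ has measure at most $\ell^{4d+7}\delta^d$.

The set $S-C$ contains a unit cube. In it we can successively choose $L=\lfloor\ell^{-4d-7}\delta^{-d}\rfloor$ points $s_i$, each outside the translates of $A$ by the earlier points. The variables $Z^\flat(s_i)$ have correlations at most $1/\ell$, and $2\log L\sim\ell^2$. By Slepian's inequality (Adler 1990), their maximum is stochastically at least that of Normal variables with variance $v^2$ and common correlation $1/\ell$. So there are numbers $\beta_\varepsilon\to1$, not depending on $K$, such that $\max_iZ^\flat(s_i)>\beta_\varepsilon v\ell$ with probability $1-o(1)$.

Given $Z^\flat$, the value of $Z^\sharp$ at the maximizing point is $N(0,1-v^2)$. Thus (2) implies

$$z\ge\beta_\varepsilon v\ell+\sqrt{1-v^2}\,(z_0-o(1)).$$

The result follows because $\sqrt{1-v^2}\ge1-v$ and $\ell\to\infty$. ■

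**Lemma 4** *There is a set $G$ of directions with $\sigma(G)=1-o(1)$ such that*

$$\int_GM_K(u,\delta)^2\,d\sigma\le\kappa_d\delta^d(v+c\ell^{-2})^2.$$

**Proof:** Let $E_u=\{t:tu\in E\}$, and write $|E_u|$ for its length. Then $|E_u|^d\le c\,\mu(E_u)$, and

$$\int\mu(E_u)\,d\sigma=(2\pi)^{-d}\lambda(E)\le\ell^{-4d-1}\delta^{-d}.$$

By Markov's inequality, the symmetric set $G=\{u:|E_u|\le\ell^{-4}/\delta\}$ has $\sigma(G)\ge1-c/\ell$. For $u\in G$, (13) gives $\int_{E_u}q_i^2d\mu\le c\,\delta^d\ell^{-4}$.

Split both middle integrals in (15) between $E_u^c$ and $E_u$. For almost every $u\in G$, the square root of the left side of (15) is then at most

$$(\kappa_d\delta^d)^{1/2}\left\{\Big(\int_{E_u^c}|\hat K(tu)|^2d\mu\Big)^{1/2}+c\ell^{-2}\Big(\int|\hat K(tu)|^2d\mu\Big)^{1/2}\right\}.$$

Take the norm in $L^2(G,\sigma)$ and apply (12) to $K^\flat$ and $K$. ■

**Proof of Theorem 4(a):** Normalize each kernel to have norm one, and let $v_j$ and $G_j$ be as above. Divide the bound of Lemma 4 by its right side, sum over $j$, and restrict the integrals to $\bigcap_jG_j$. This shows that some direction $u$ satisfies, for all $j$,

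$$\frac\theta\varepsilon M_{K_j}(u,\delta)\le(1+o(1))\frac\theta\varepsilon(m\kappa_d\delta^d)^{1/2}(v_j+c\ell^{-2})=(1+o(1))(1-\eta)^{d/2}v_j\ell+o(1). \tag{16}$$

Let $x$ be the boundary point of $D_\delta$ with inward normal $u$. The ball $D$ lies in a half-space in which $x$ has depth $\delta$. So the statistic of the outermost $j$th window containing $x$ has mean at most the left side of (16). By Lemma 3, this mean is at most $z_j-z_0+o(1)$.

That window is therefore significant with probability at most $\alpha/m+o(1)$. The event $x\in B$ requires one of these $m$ windows to be significant. ■

For part (b), we first check that the curvature of $D$ is negligible.

**Lemma 5** *Let $h\le\rho/4$, let $\delta'=\delta(1+4h/\rho)\le\rho$, and let $x\in D_{\delta'}$. There is a direction $u$ such that $x+y+p\in D$ whenever $|y|\le h$, $|p|\le h$ and $p\cdot u\ge h-\delta$.*

**Proof:** Center $D$ at the origin and write $x=-ru$ with $r\ge0$. If $r<2h$, then $|x+y+p|\le4h\le\rho$.

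Otherwise, put $b=h+y\cdot u\ge0$. Then $|p-hu|^2\le2h\delta$ and $|y+hu|^2\le2hb$. Hence $|p+y|^2\le4h(\delta+b)$, while $(p+y)\cdot u\ge b-\delta$. It follows that

$$|x+y+p|^2\le r^2+2r\delta+4h\delta-(2r-4h)b\le(r+\delta)^2+4h\delta\le\rho^2,$$

since $0\le r+\delta\le\rho-4h\delta/\rho$. ■

**Proof of Theorem 4(b):** Take $\delta=(1+\eta/2)\delta_\varepsilon(\kappa)$. By Theorem 2 and Lemma 1, we can fix $N$ so that the kernels (11) satisfy

$$V(N\delta,\delta)^2/\|K_j\|^2\ge(1+\eta/2)^{-d/2}m\kappa\delta^d.$$

Under $\mathbb P_0$, the law of the stationary field $s\mapsto Z_j(\delta s)$ does not depend on $\varepsilon$. The kernel is bounded and has bounded variation, so the increments have variance $O(|s-s'|)$. The field is thus continuous, with finite expected supremum on a unit cube. By Borell's inequality (Adler 1990), that supremum exceeds $z>c$ with probability at most $2e^{-(z-c)^2/2}$. A union bound over $O(\delta^{-d})$ cubes gives (2) with $z_j=(1+o(1))\ell$.

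Let $x\in D_{(1+\eta)\delta_\varepsilon(\kappa)}$. For small $\varepsilon$, Lemma 5 applies with $h=N\delta$. Choose $j$ with $u\in U_j$. Every window containing $x$ has its cap in direction $u$ inside $D$. By Lemma 1, its statistic $Z_j$ has mean at least

$$\frac{\theta V(N\delta,\delta)}{\varepsilon\|K_j\|}\ge(1+\eta/2)^{d/4}\ell.$$

The centers of these windows fill a ball of radius $N\delta$. The supremum of the absolute noise over this ball is finite, and its law depends on neither $x$ nor $\varepsilon$. Hence all these windows are significant with probability tending to one. ■

### 7.3 Proof of Theorem 5

**Proof of (a):** We first bound the threshold $t$ of a single kernel $K$. Write $T=T(0)$. The scan contains $n^{1-o(1)}$ disjoint windows, whose statistics are independent. Hence

$$\mathbb P_0(T>t)\le n^{-1+o(1)}. \tag{17}$$

Let $b$ be the smallest nonnegative number with $n\lambda\{K>b\}\le(\log n)^{-1/2}$. Let $K'=\min(K,b)$, and let $T'$ be its statistic. Under any intensity at most $n(\nu_0+\theta)$, we have $T=T'$ with probability $1-o(1)$. Since $t\ge0$, we may ignore kernels with $b=0$.

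Put $\varsigma^2=n\nu_0\|K'\|^2$ and $y=\varsigma\sqrt{2\log n}$. Since $n\lambda\{K\ge b\}\ge(\log n)^{-1/2}$, we have $b=O(\varsigma(\log n)^{1/4})=o(y)$. We claim that, for every $\beta\in(0,1)$ and all large $n$,

$$t\ge n\nu_0\int K'+\beta y. \tag{18}$$

Suppose this fails along a subsequence. Take $\beta'\in(\beta,1)$, and let $\mathbb Q$ be the Poisson law with intensity $n\nu_0+\beta'yK'/\|K'\|^2$. Under $\mathbb Q$, the statistic $T'$ has mean $n\nu_0\int K'+\beta'y$ and variance at most $\varsigma^2+by=o(y^2)$. As $T\ge T'$, it follows that $\mathbb Q(T>t)\to1$.

The inequality $(1+a)\log(1+a)-a\le a^2/2$ for $a\ge0$ gives $\mathrm{KL}(\mathbb Q,\mathbb P_0)\le\beta'^2\log n$. On the other hand,

$$\mathrm{KL}(\mathbb Q,\mathbb P_0)\ge\mathbb Q(T>t)\log\frac1{\mathbb P_0(T>t)}-\log2.$$

Together these contradict (17), which proves (18).

Now let $\delta=(1-\eta)\delta_n(\kappa_d)$. Applying (8) to each $K_j'$ and summing, we find a direction $u$ such that, for all $j$,

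$$n\theta M_{K_j'}(u,\delta)\le n\theta(m\kappa_d\delta^d)^{1/2}\|K_j'\|=(1-\eta)^{d/2}y_j.$$

Choose $x$ and its outermost windows as in the proof of Theorem 4(a). In the $j$th window, $T_j'$ has mean at most $n\nu_0\int K_j'+(1-\eta)^{d/2}y_j$ and variance $O(\varsigma_j^2)=o(y_j^2)$. By (18) and Chebyshev's inequality, this window is significant with probability $o(1)$. ■

**Proof of (b):** Let $\delta=(1+\eta/2)\delta_n(\kappa_d^\infty)$, define $\beta>1$ by $\beta^9=(1+\eta/2)^d$, and write $V=V(N\delta,\delta)$. Let $K_j^+(x)$ and $K_j^-(x)$ be the supremum and infimum of the kernel (11) within distance $b\delta$ of $x$.

The kernels are bounded and continuous almost everywhere. By Theorem 2 and Lemma 1, we can therefore fix $N$ large, and then $b$ small, so that

$$V\ge\frac{\kappa_d^\infty\delta^d}\beta,\qquad\nu_0\|K_j^+\|^2+\theta V\sup K_j\le\frac{\beta\nu_0V}m,\qquad(\nu_0+\theta)\int(K_j^+-K_j^-)\le\theta V(\beta^{-2}-\beta^{-3}).$$

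By scaling, these conditions do not depend on $n$. Set $t_j=n\nu_0\int K_j+n\theta V/\beta^2$.

Take a regular grid of $O(\delta^{-d})$ points such that each window center $s$ is within $b\delta$ of a grid point $s'$. The corresponding statistics satisfy $T_j^-(s')\le T_j(s)\le T_j^+(s')$.

Under $\mathbb P_0$, the event $T_j(s)>t_j$ forces $T_j^+(s')$ to exceed its mean by $y=n\theta V/\beta^3$. By Bernstein's inequality for Poisson sums, this has probability at most

$$\exp\left\{-\frac{y^2}{2(n\nu_0\|K_j^+\|^2+y\sup K_j/3)}\right\}\le\exp\left\{-\frac{nm\theta^2V}{2\beta^7\nu_0}\right\}\le n^{-\beta}.$$

The grid has $O(n)$ points, so the scan has level $\alpha$ for large $n$.

For the power, we may take $g=\theta1_D$, since extra points only increase the statistics. Let $x\in D_{(1+\eta)\delta_n(\kappa_d^\infty)}$. By Lemmas 1 and 5, there is a $j$ such that $\mathbb ET_j(s)\ge n\nu_0\int K_j+n\theta V$ for every window containing $x$. The associated grid points satisfy

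$$\mathbb ET_j^-(s')-t_j\ge n\theta V(1-2\beta^{-2}+\beta^{-3})\ge c\log n,$$

while $T_j^-(s')$ has variance $O(\log n)$. There are boundedly many such grid points, so Chebyshev's inequality completes the proof. ■

## 8 Discussion

We have found the single kernel that loses the least to shaving at a step edge in Gaussian noise. For $d\ge3$, we have also shown that $m$ kernels reduce the optimal depth by exactly the factor $m^{-1/d}$. This bears on the question in PGVW of how to choose a finite set of bandwidths. For radial kernels, extra bandwidths serve to match an unknown cluster height. To improve the depth at a known height, the kernels must differ in orientation.

Our lower bounds concern shaved scans only. Twice differentiable boundaries can be estimated at the faster rate $\varepsilon^{4/(d+1)}$, up to logarithms, by methods that fit the boundary locally (Korostelev and Tsybakov 1993). Theorem 3, which holds for every $m$, shows that a shaving depth of this order requires at least $\varepsilon^{-2(d-1)/(d+1)}$ kernels, again up to logarithms.

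The exact constant remains open in the plane when $m\ge2$ or the data are Poisson. Another open question is whether the restriction on window size in Theorem 5(a) can be removed, as it can in the Gaussian model.
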